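# The Price of Tree Certificates: Size Bounds for Monotone Circuits in Multilinear Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bentert et al. plan robotic inspection routes by detecting multilinear monomials in monotone arithmetic circuits. They observed that the standard detection algorithm needs the circuit to contain a *tree certificate*. We determine what it costs to supply such certificates. A monotone circuit with $m$ edges can be rebuilt with $O(km)$ edges so that every multilinear monomial of degree at most $k$ has one. For every fixed $\varepsilon>0$ and all $k\le m^{1-\varepsilon}$, we prove that $\Omega(km)$ edges can be necessary, if the new circuit is monotone and has the same multilinear monomials of degree at most $k$. Its other monomials may be arbitrary.

We also bound the size of the reduction from Graph Inspection. Take $n$ vertices, a weight bound $\ell$ polynomial in $n$, and $t\le\min\{n,\ell\}$ colors to collect, with all three parameters sufficiently large. A monotone circuit whose multilinear monomials are the collectable sets of $t$ colors can require $\Omega(\ell tn^2/\log^5 n)$ edges. This matches the smallest construction of Bentert et al. up to the logarithmic factor.

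## 1 Introduction

In Graph Inspection, a robot seeks a cheapest closed walk that collects $t$ colors in a weighted graph. Dynamic programming solves the problem with exponential memory [12]. Bentert et al. [2] avoid this by encoding the walks in a monotone arithmetic circuit and running the algorithm of Koutis and Williams [10] for Multilinear Detection. They also found a gap in the analysis of that algorithm: a monomial may cancel if its derivation uses a gate twice. A derivation that uses no gate twice is a *tree certificate*. On a circuit with $m$ edges, the algorithm takes $\tilde O(2^kkm)$ time, provided that the circuit has either a tree certificate with at most $k$ leaves or no multilinear monomial of degree at most $k$ [2, Lemmas 3.3 and 3.5].

Time and memory in this approach both grow with the size of the circuit. We therefore ask two questions. How much must a general circuit grow to acquire tree certificates? How small can a circuit for Graph Inspection be? Our answers need no complexity assumptions. They bound the size of monotone circuits, and do not bound the running time of arbitrary algorithms.

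**Repairing a Circuit.** Bentert et al. supply tree certificates by copying gates until each has out-degree one, and they bound the result by a cubic number of nodes [2, Appendix A.1]. This estimate is incorrect, since the result can be exponentially large. Their algorithm for Graph Inspection does not use this step.

In Section 3 we give a construction with $O(km)$ edges, based on superconcentrators. The closest earlier result is due to Malod and Portier [11], who make a circuit *multiplicatively disjoint* at a cost of a factor equal to its formal degree. That gives $O(km)$ edges when the degree is at most $k$, and $O(k^3m)$ in general after the usual homogenization. Our construction needs no bound on the degree.

**A Matching Lower Bound.** Our main result is that the factor $k$ is necessary for all $k\le m^{1-\varepsilon}$ (Sections 4–7). The growth can thus be almost quadratic.

Some restriction on the transformation is needed, since it could otherwise solve the instance and return a trivial circuit. We require that the new circuit give the correct answer, and satisfy the promise above, after any set of the original variables is set to zero. Its structure and its non-multilinear monomials are unrestricted. It may even use new variables and raise the degree bound to $k+j$. In that case we prove a bound of $\Omega(km/(2^j(j+1)^2))$, while detection becomes slower by a factor $2^j$. As a corollary, the simulation of Malod and Portier is optimal for monotone circuits in the same range of $k$. We know of no earlier superlinear lower bound for either transformation.

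**Circuits for Graph Inspection.** The smallest of the four constructions in [2] has $O(\ell tn^2)$ edges, apart from those that read the colors. In Section 8 we prove a lower bound of $\Omega(\ell tn^2/\log^5n)$ for sufficiently large parameters with $t\le n$ and $\ell\le n^{O(1)}$. It applies to monotone circuits that, like those four, represent every set of $t$ colors of cost $\ell$ and have no false positives. It does not assume tree certificates.

**Techniques and Earlier Lower Bounds.** Known limits for Multilinear Detection concern the exponential factor. Koutis and Williams [10] bound the dimension of the algebras that their method can use. Koana and Kumabe [8] relate subexponential algorithms to $\mathsf{FPT}=\mathsf{W}[1]$.

We use the classical method of exchanging parts of two parse trees [6]. Section 8 also uses the idea of locating an edge at which the information held by a gate changes [5, 7], and it resembles the treewidth bounds of Komarath, Pandey and Rahul [9]. Two obstacles are specific to our setting. First, an exchange proves nothing if it repeats a variable, because such monomials are unrestricted. Second, the polynomial in our main theorem does have a small monotone circuit. Finding one costly gate in each parse tree is then insufficient, and we must find $\Omega(k)$ of them.

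## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and take logarithms to base two. Lemmas marked ★ are proved in the appendix.

**Circuits and parse trees.** A *circuit* is a directed acyclic graph with one sink, the output. Its sources are labeled by distinct variables, and its other nodes are addition or multiplication gates of arbitrary fan-in. All our circuits are therefore monotone and, in the terminology of [2], scalar-free. The *size* $|C|$ of a circuit $C$ is its number of edges.

A *parse tree* is a rooted tree labeled by nodes of $C$, with the output at the root. A node labeled by an addition gate has one child, labeled by one of the gate's inputs. A node labeled by a multiplication gate has one child for each input. The monomials of $C$ are exactly the products of the leaves of its parse trees. We identify a multilinear monomial with its set of variables.

A *tree certificate* is a parse tree in which no label occurs twice. This agrees with the definition in [2], by their Proposition A.1.

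> **Multilinear Detection**
> *Input:* A circuit $C$ and an integer $k$.
> *Problem:* Decide whether $C$ has a multilinear monomial of degree at most $k$.

Replacing each multiplication gate of large fan-in by a chain of binary gates at most doubles the size. It preserves both monomials and tree certificates. In lower bounds we may therefore assume that every node of a parse tree has at most two children.

**Repairs.** Let $C$ be a circuit over $X$, let $D$ be a circuit over $X\cup Z$ with $Z\cap X=\emptyset$, and let $k'\ge k$. We call $(D,k')$ a *repair* of $(C,k)$ if the following hold for every $Y\subseteq X$.

- **(R1)** If $Y$ contains a multilinear monomial of $C$ of degree at most $k$, then $D$ has a tree certificate with at most $k'$ leaves, all in $Y\cup Z$.
- **(R2)** Otherwise, $Y\cup Z$ contains no multilinear monomial of $D$ of degree at most $k'$.

For example, $(D,k)$ is a repair if $D$ and $C$ have the same multilinear monomials of degree at most $k$, and each has a tree certificate in $D$.

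## 3 Repairing a Circuit

We first explain why copying gates until they have out-degree one is too expensive. If every gate has out-degree at most one, a parse tree uses each edge at most once, so the degree is at most the size. On the other hand, $n$ successive squarings give a circuit of size $O(n)$ and degree $2^n$. The transformation in [2, Appendix A.1] preserves the polynomial, so on this input its result is exponentially large. The following theorem can take its place in the proof of [2, Lemma 3.1].

**Theorem 3.1.** *Given a circuit $C$ of size $m$ and an integer $k\ge1$, one can construct in time polynomial in $km$ a circuit $D$ of size $O(km)$ with the same set of monomials, in which every multilinear monomial of degree at most $k$ has a tree certificate.*

*Proof.* A *superconcentrator* of order $N$ is a directed acyclic graph with $N$ inputs and $N$ outputs in which, for every $c$, any $c$ inputs are joined to any $c$ outputs by vertex-disjoint paths, in some order. Superconcentrators with $O(N)$ edges exist [13] and can be constructed in polynomial time [4].

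Give the output of $C$ a dummy out-edge. For each edge, create $k$ addition gates, called its *lanes*. A variable feeds all lanes of its out-edges. For a gate $v$ with $o$ out-edges, build the following gadget.

1. Create copies $v_1,\dots,v_k$ of $v$. Copy $v_i$ reads the $i$-th lane of each in-edge of $v$.
2. Create a superconcentrator of order $ko$ made of addition gates. Its outputs are the lanes of the out-edges of $v$, and $v_i$ feeds its $i$-th input.
3. Delete the nodes of the superconcentrator that no copy reaches. No lane is deleted.

The output of $D$ is the first lane of the dummy edge, and we discard nodes that do not reach it. The size is $O(km)$. By induction in topological order, every node in the gadget of $v$ has the same set of monomials as $v$.

Let $T$ be a parse tree of $C$ with at most $k$ leaves, all distinct. Since $C$ is acyclic, different occurrences of a gate in $T$ have disjoint subtrees. Each gate therefore occurs at most $k$ times.

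We embed $T$ in $D$, treating gates in reverse topological order and giving different uses of an edge different lanes. The root uses the output lane. When we reach $v$, its $c\le k$ occurrences have received $c$ distinct lanes of its out-edges. Join $v_1,\dots,v_c$ to these lanes by disjoint paths, and map each occurrence to the copy at the start of its path. An occurrence mapped to $v_i$ uses the $i$-th lanes for the edges to its children. No node of $D$ is used twice, so we obtain a tree certificate with the leaves of $T$. ∎

## 4 Exchanging Pieces of Parse Trees

Let $u$ be a node of a parse tree and $v$ a proper descendant of $u$. The *piece* $(u,v)$ is the subtree at $u$ with the subtree at $v$ removed. We also allow $v$ to be absent, in which case the piece is the whole subtree at $u$. The *boundary* of a piece consists of the label of $u$ and, if present, the label of $v$.

A *cut* of a multilinear monomial is an ordered partition $(\alpha,\beta)$ of its variables. A piece defines a cut, with $\alpha$ the set of leaves in the piece. A set $R$ of variables *respects* the cut if $\alpha\subseteq R$ and $\beta\cap R=\emptyset$.

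**Observation 4.1.** *Suppose two parse trees of $D$ have multilinear monomials and contain pieces with the same boundary. If one set $R$ respects both of their cuts $(\alpha,\beta)$ and $(\alpha',\beta')$, then $\alpha\cup\beta'$ and $\alpha'\cup\beta$ are disjoint unions and are multilinear monomials of $D$.*

Indeed, swapping the pieces gives two parse trees, and $R$ prevents repeated leaves.

A random set respects a given cut of $k$ variables with probability only $2^{-k}$. We improve on this by giving each variable many interchangeable versions. A *transversal* of disjoint sets, called *blocks*, contains exactly one element of each block. The next lemma is similar in spirit to the spread lemma behind the sunflower bound of Alweiss et al. [1], but has a short direct proof.

**Lemma 4.2 (★).** *Let $q\ge256$ and $\theta=2/\log q$. Let $B_1,\dots,B_k$ be disjoint blocks, each of size $1$ or $q$. Let $A$ consist of a fraction $\rho$ of their transversals, each with an arbitrary cut. A uniformly random set $R$ respects the cut of some member of $A$ with probability at least*
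$$\rho^{\theta}\prod_{i=1}^k\bigl(1-2^{-|B_i|}\bigr).$$

We also need a standard kind of tree decomposition; compare [8, Lemma 2.2].

**Lemma 4.3 (★).** *Let $r\ge L\ge2$. A rooted tree with at most two children per node and $r$ marked leaves has at least $r/(4L)$ disjoint pieces that each contain at least $L$ marked leaves.*

## 5 Circuit Construction

Our hard circuit computes a power $f^r$, and we want to show that a repair must pay for $\Omega(r)$ copies of $f$. The difficulty is that a repair could select a term of $f$ once and then produce many copies of that term together. To prevent this, each term of $f$ has several *sides*, tied together by a *connector*. The hard monomials repeat the same choice on each side $r$ times, but use $r$ different connectors.

**Parameters.** Fix $\varepsilon\in(0,1)$ and define the constants
$$\kappa=\lceil4/\varepsilon\rceil,\qquad d=3\kappa,\qquad p=12\kappa+3,\qquad L=p(\kappa+2).$$
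Let $m$ be sufficiently large and $k\le m^{1-\varepsilon}$. Put $r=\lfloor k/(pd+1)\rfloor$ and $k_0=r(pd+1)$. Until Section 7 we assume $r\ge L$.

Let $q$ be the largest power of two with $c_0q^\kappa\le m$, where the constant $c_0$ is fixed below. Since $3/\kappa<\varepsilon$, for large $m$ we have
$$r\le q^{\kappa-3},\qquad q\ge\max\{256,d\},\qquad k2^{-q}\le\tfrac12.$$

Let $\mathcal R\subseteq\mathbb F_q^d$ be the Reed–Solomon code obtained by evaluating all polynomials of degree less than $\kappa$ at $d$ distinct points. It has $q^\kappa$ codewords, and distinct codewords agree in fewer than $\kappa$ positions. Each position of a uniformly random codeword is uniform.

The connectors are the elements of $[N]$, where $N=rq^2$.

**Lemma 5.1 (★).** *There are sets $\Gamma_i(c)\subseteq\mathbb F_q$, for $i\in[p]$ and $c\in[N]$, with the following properties.*

- **(G1)** *For all $b_1,\dots,b_p\in\mathbb F_q$, at least $r$ connectors $c$ satisfy $b_i\in\Gamma_i(c)$ for every $i$.*
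- **(G2)** *For every $i$ and any $L$ distinct connectors, their sets $\Gamma_i(c)$ have fewer than $L$ elements in common.*

**The circuit.** The variables $X$ are divided into blocks of size $q$. Each connector $c$ has one block $W_c$. For each side $i\in[p]$, position $h\in[d]$ and symbol $b\in\mathbb F_q$, there is a *group* $U_{i,h,b}$ consisting of $r$ blocks. The variables of this group have *side* $i$ and *class* $(i,h)$. Using the name of a set also for the sum of its variables, define
$$H_{i,b}=\sum_{\substack{a\in\mathcal R\\ a_1=b}}\ \prod_{h=1}^dU_{i,h,a_h},\qquad f=\sum_{c=1}^NW_c\prod_{i=1}^p\ \sum_{b\in\Gamma_i(c)}H_{i,b}.$$
Terms with an empty $\Gamma_i(c)$ are omitted. The circuit $C$ computes $f$ once and raises it to the power $r$.

The group sums use $pdrq^2$ edges, and the $H_{i,b}$ use $p(d+1)q^\kappa$. The rest of $f$ uses $O(pNq)$ edges, and the power uses $2r$. Since $Nq\le q^\kappa$, a suitable $c_0=c_0(\varepsilon)$ gives $|C|\le c_0q^\kappa\le m$. Every monomial of $C$ has degree $k_0$. We call its multilinear monomials *legal*.

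**Hard monomials.** A *type* is a tuple $(a^1,\dots,a^p)\in\mathcal R^p$. For each type, use (G1) to fix $r$ distinct connectors $c$ with $a^i_1\in\Gamma_i(c)$ for all $i$. A *hard monomial* of this type is a transversal of the following $k_0$ blocks: the blocks of these connectors, and all blocks of the groups $U_{i,h,a^i_h}$.

Hard monomials are legal. Each has a unique type, and each type has $q^{k_0}$ of them. In the next two sections, $\Pr$ refers to a uniformly random hard monomial $\mu$.

## 6 Critical Nodes

Fix a repair $(D,k+j)$ of $(C,k)$. Put
$$j'=j+k-k_0\le j+pd,\qquad J=2^{j'}(j'+1)^2.$$
By (R2), every multilinear monomial of $D$ of degree at most $k_0+j'$ contains a legal monomial. Together with (R1) for $Y=\mu$, this gives each hard monomial $\mu$ a tree certificate $T_\mu$ whose leaves are exactly $\mu$ and at most $j'$ variables of $Z$. We fix these certificates.

**Lemma 6.1.** *Let $S$ be a set of hard monomials. For each $\mu\in S$ choose a piece of $T_\mu$, all with the same boundary. Let $\alpha_\mu$ and $\beta_\mu$ be the variables of $\mu$ inside and outside the piece. Then there is $S'\subseteq S$ such that:*

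1. *$\alpha_\mu\cup\beta_\nu$ is legal for all $\mu,\nu\in S'$;*
2. *at least a fraction $\Pr[S]/(2J)$ of all types occur in $S'$.*

*Proof.* Sort the members of $S$ by their numbers of $Z$-leaves inside and outside the piece, and keep the largest of the at most $(j'+1)^2$ parts. A random subset of $Z$ respects the cut of the $Z$-leaves of a given member with probability at least $2^{-j'}$. Fix a subset that does so for at least this fraction of the part. The surviving members form a set $S_1$ with $\Pr[S_1]\ge\Pr[S]/J$.

Extend this subset to a set $R$ by adding a random subset of $X$. Let $S'$ consist of the members of $S_1$ whose cuts $R$ respects. If $S_1$ contains a fraction $\rho$ of the hard monomials of some type, then by Lemma 4.2 that type occurs in $S'$ with probability at least $\rho^\theta(1-2^{-q})^{k_0}\ge\rho/2$. Averaging over types gives an $R$ satisfying the second claim.

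For $\mu,\nu\in S'$, Observation 4.1 gives two multilinear monomials of $D$. Each has at most $j'$ variables of $Z$, and their degrees in $X$ sum to $2k_0$. One of them has degree at most $k_0$ in $X$, so it contains a legal monomial and has degree exactly $k_0$ in $X$. The same then holds for the other. Hence both $X$-parts are legal. ∎

For a node $u$ of $T_\mu$ and a side $i$, the *profile* $x_i(u)\in\mathbb Z^d$ records in position $h$ the number of leaves of class $(i,h)$ below $u$. Its *defect* is the least number of entries that must be changed to make it constant. We call $u$

- *$i$-unbalanced* if the defect is positive, and
- *$i$-critical* if the defect is at least $\kappa$.

A node is *critical* if it is $i$-critical for some $i$. The next lemma says, in effect, that an unbalanced node determines one symbol of a codeword and a critical node determines the entire codeword.

**Lemma 6.2.** *Fix a node $g$ of $D$, a boundary, a side $i$, and a set $I$ of $p/3$ sides.*

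- **(a)** *The probability that $g$ occurs in $T_\mu$ and is $i$-critical is at most $2Jq^{-\kappa}$.*
- **(b)** *The probability that $g$ occurs in $T_\mu$ and is unbalanced on every side in $I$ is at most $2Jq^{-p/3}$.*
- **(c)** *The probability that $T_\mu$ has a piece with the given boundary, with at least $L$ connector leaves and no leaf of any side in $I$, is at most $2J(L/q)^{p/3}$.*

*Proof.* In each case apply Lemma 6.1 to the event, using the subtree at $g$ as the piece in (a) and (b). It suffices to bound the fraction of types that occur in $S'$. We may assume $S'\neq\emptyset$, and we fix $\mu\in S'$.

For (a) and (b), consider a side $i$ and let $x$ be the profile of $g$ in $T_\mu$. Let $\nu\in S'$, and let $a$ and $a'$ be the codewords of $\mu$ and $\nu$ on this side. We claim that
$$x\text{ is constant on }\{h:a_h\ne a'_h\}.\tag{1}$$
Assume $a\ne a'$, and write the legal monomial $\alpha_\mu\cup\beta_\nu$ as a product of $r$ monomials of $f$. Each factor uses a codeword on side $i$ that agrees in every position with $a$ or $a'$. This codeword agrees with one of them in at least $d/2\ge\kappa$ positions, and so equals it. (This is the frameproof property of Boneh and Shaw [3].) Suppose $y$ factors use $a$. If $a_h\ne a_h'$, the product has exactly $y$ variables in $U_{i,h,a_h}$. These are precisely the variables of class $(i,h)$ in $\alpha_\mu$. Thus $x_h=y$, proving (1).

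Distinct codewords differ in more than $d-\kappa$ positions. If the defect of $x$ is at least $\kappa$, then (1) forces $a'=a$. All types in $S'$ then share their $i$-th codeword, which proves (a).

If $x$ is not constant, choose a most frequent entry of $x$ and a position $h$ with a different entry. When $a'\neq a$, the set in (1) contains more than half of the positions, so it cannot contain $h$. Hence $a'_h=a_h$ for every $\nu\in S'$. This fixes one symbol on each side in $I$ and proves (b).

For (c), let $i\in I$ and $\nu\in S'$, and let $b$ be the first symbol of the $i$-th codeword of $\nu$. All variables of class $(i,1)$ in $\alpha_\mu\cup\beta_\nu$ lie in $U_{i,1,b}$. Since this monomial is legal, $b\in\Gamma_i(c)$ for every connector $c$ that it uses. These include $L$ distinct connectors from $\alpha_\mu$, which do not depend on $\nu$. By (G2), fewer than $L$ values of $b$ are possible on each side in $I$. ∎

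**Lemma 6.3.** *Suppose a piece $(u,v)$ of $T_\mu$ contains no $i$-critical node, and neither $u$ nor $v$ is $i$-unbalanced. Then the piece has no leaf of side $i$.*

*Proof.* An absent $v$ is given the zero profile. Every node of the piece, and also $v$, has defect less than $\kappa$. Its profile therefore takes a single value, its *level*, on all but fewer than $\kappa$ positions. Leaves have level zero, and a node with one child has the level of that child.

For a node with two children, the three profiles have fewer than $3\kappa=d$ exceptional positions in total. At some position all three equal their levels, so the level of the node is the sum of the levels of its children. By induction, $u$ and $v$ have the same level. Their profiles are constant and hence equal. ∎

## 7 Proof of Main Theorem

**Theorem 7.1.** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. For all sufficiently large $m$ and all $1\le k\le m^{1-\varepsilon}$, there is a monotone circuit $C$ of size at most $m$ and degree at most $k$ such that, for every $j\geq 0$, every repair $(D,k+j)$ of $(C,k)$ satisfies*
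$$|D|\ \ge\ \frac{c\,km}{2^j(j+1)^2}.$$
*In particular, the worst-case size of a smallest repair with degree bound $k$ is $\Theta(km)$.*

*Proof.* If $r<L$, then $k$ is bounded in terms of $\varepsilon$. In that case let $C$ be a sum of $m$ variables. By (R1) for singletons and (R2) for $Y=\emptyset$, every variable occurs in $D$, and the bound follows.

Otherwise take $C$ from Section 5, and let $M$ be the number of nodes of $D$. Since $r=\Omega(k)$, $q^\kappa=\Omega(m)$ and $J=O(2^j(j+1)^2)$, it suffices to show $M=\Omega(rq^\kappa/J)$. We may assume $MJ\le rq^\kappa\le q^{2\kappa}$.

Call $\mu$ *exceptional* if an event of Lemma 6.2(b) or (c) occurs for some node or boundary and some $I$. There are at most $M^2$ boundaries, and $p/3=4\kappa+1$. Therefore
$$\Pr[\mu\text{ is exceptional}]\le2^p(M+M^2)\cdot2J(L/q)^{4\kappa+1}=O(1/q),$$
which is at most $1/4$ for large $m$.

Let $\mu$ be non-exceptional. By Lemma 4.3, $T_\mu$ has at least $r/(4L)$ disjoint pieces with at least $L$ connector leaves each. Suppose one of them, $(u,v)$, has no critical node. By Lemma 6.3, on every side either $u$ is unbalanced, or $v$ is unbalanced, or the piece has no leaf. One of these alternatives holds on at least $p/3$ sides, which makes $\mu$ exceptional. So each piece contains a critical node.

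Because $T_\mu$ is a tree certificate, these critical nodes are distinct nodes of $D$. At least a quarter of the hard monomials are non-exceptional. Counting critical nodes with Lemma 6.2(a) now gives
$$\frac14\cdot\frac r{4L}\ \le\ M\cdot p\cdot2Jq^{-\kappa}.$$
Thus $M\ge rq^\kappa/(32LpJ)$. The upper bound in the last claim is Theorem 3.1. ∎

The count remains valid if only half of the hard monomials have certificates. By averaging, the bound therefore also holds for the maximum size of a random $D$ that always satisfies (R2) and, for each $Y$, satisfies (R1) with probability at least $1/2$.

A circuit is *multiplicatively disjoint* if the inputs of each multiplication gate have disjoint subcircuits [11]. In this definition a variable may label several sources.

**Corollary 7.2.** *For the circuits of Theorem 7.1:*

1. *Every repair $(D,k')$ satisfies $2^{k'}|D|=\Omega(2^kkm/\log^2m)$.*
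2. *Every multiplicatively disjoint monotone circuit with the same monomials as $C$ has size $\Omega(km)$.*

*Proof.* Let $j=k'-k$. The first claim is immediate if $2^j\ge km$. Otherwise $j\le2\log m$, and it follows from the theorem. For the second claim, merge sources with equal labels. No parse tree repeats a gate, so every parse tree with distinct leaves is a tree certificate. The circuit is thus a repair with $k'=k$. ∎

## 8 Lower Bound for Graph Inspection

An instance of Graph Inspection has an edge-weighted undirected graph, a start vertex $s$, a set $\chi(v)$ of colors at each vertex, and an integer $t$. The *cost* of a set of colors is the least weight of a closed walk from $s$ that collects all of them. A circuit with one variable per color *encodes* the instance at weight $\ell$ if:

- **(E1)** every multilinear monomial of degree at most $t$ has degree exactly $t$ and cost at most $\ell$;
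- **(E2)** every set of $t$ colors of cost exactly $\ell$ is a monomial.

These conditions are necessary for the circuit to decide feasibility correctly after any set of colors is switched off. All four constructions of [2] satisfy them at the output for weight $\ell$. Their CompactCircuit has $O(\ell tn^2+t\sum_v|\chi(v)|)$ edges, as can be read from [2, Section 6.3].

**Theorem 8.1.** *Fix an integer $h\ge2$. Let $n$, $t$ and $\ell$ be sufficiently large integers with $t\le n$ and $\ell\le n^{h-1}$. There is an instance on a complete metric graph with at most $n$ vertices, positive integer weights and $\sum_v|\chi(v)|=O(tn^2)$, such that every monotone circuit encoding it at weight $\ell$ has size $\Omega(\ell tn^2/\log^5n)$.*

When $t\le\ell$, CompactCircuit has size $O(\ell tn^2)$ on this instance. The notation below is independent of Sections 5–7, and implicit constants depend on $h$.

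### 8.1 The instance

Put $B=(h+1)(2h+8)$, $\Lambda=12B+2$, $N=\lfloor(n-1)/\Lambda\rfloor$ and $a=\lceil3\log n\rceil$. Besides $s$, there are layers $V_1,\dots,V_\Lambda$ of $N$ vertices each. Every color belongs to one vertex. A vertex in $V_1$ or $V_\Lambda$ has $t$ blocks of $n$ colors. A vertex in one of the $12B$ *middle* layers has one color.

Let $H$ be a graph joining consecutive layers, in which every vertex outside $V_\Lambda$ has at least $N/3$ neighbors in the next layer and no two consecutive layers contain a $K_{a,a}$. A random graph of density $1/2$ has both properties with high probability, by Chernoff's bound and $N^{2a}2^{-a^2}=o(1)$. A *route* is a path $v_1,\dots,v_\Lambda$ in $H$ with $v_i\in V_i$.

Let $b$ be the largest integer with $b^h\le\ell/(4\Lambda^2)$, and put $\Delta=b^h$. Then $\Delta=\Theta(\ell)$ and $b\le N$. Give each middle vertex a digit in $\{0,\dots,b-1\}$, using each digit at most $2N/b$ times per layer. The *toll* of a middle vertex in $V_i$ is its digit times $b^{\,i\bmod h}$. Other vertices have toll zero. Let $\tau<\Lambda\Delta$ be the most frequent total toll of a route.

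Write $\ell-\tau=(\Lambda+1)W+W_0$ with integers $W$ and $0\le W_0\le\Lambda$. The weights are:

- $W$ between $s$ and $V_1$, and $W+W_0$ between $s$ and $V_\Lambda$;
- $W$ plus the toll of the later endpoint, on edges of $H$;
- $2W$ on all other pairs.

**Lemma 8.2 (★).** *These weights are metric. A set of colors that meets every layer has cost at most $\ell$ if and only if it lies on one route of total toll at most $\tau$. If that toll equals $\tau$, the cost is exactly $\ell$.*

Give $[t-\Lambda+1]\times V_1\times\dots\times V_\Lambda$ the uniform measure. A *type* is a point $(v_0,v_1,\dots,v_\Lambda)$ whose vertices form a route of toll $\tau$. The types have measure at least $3^{-\Lambda}/(\Lambda\Delta)$.

The *hard monomials* of a type are the transversals of $t$ blocks: the first $v_0$ blocks of $v_1$, the single colors of its middle vertices, and the first $t-\Lambda+2-v_0$ blocks of $v_\Lambda$. Each has cost exactly $\ell$.

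### 8.2 States

Let $D$ encode the instance. Since $\ell tn^2\le n^{h+2}$, we may assume that $D$ has at most $n^{h+2}$ nodes. By (E2) we can fix a parse tree for every hard monomial. At a node of this tree, a layer is *in*, *out* or *split* according to whether all, none or only some of its leaves lie below the node. These statuses form the node's *pattern*.

A pair consisting of a node $g$ of $D$ and a pattern $P$ is *frequent* for a type if it occurs in the parse trees of at least a fraction $n^{-(h+3)}$ of the type's hard monomials. There are fewer than $n^{h+3}$ pairs. Hence every type has a hard monomial whose parse tree contains only pairs that are frequent for it.

For a set $R$ of colors, let $\mathcal T(g,P,R)$ be the set of types having a hard monomial whose parse tree contains a node with label $g$, pattern $P$, and a cut respected by $R$. Apply Lemma 4.2 with $q=n$. If $(g,P)$ is frequent for a type, then for random $R$ the type lies in $\mathcal T(g,P,R)$ with probability at least $4^{-(h+3)}2^{-\Lambda}$, a constant.

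There are polynomially many types and pairs. By a union bound, we can therefore fix a list of $O(\log n)$ sets $R$ such that, whenever $(g,P)$ is frequent for a type, that type lies in $\mathcal T(g,P,R)$ for some listed $R$. A *state* is a triple $\xi=(g,P,R)$ with $R$ in the list.

Take two types $(v_i)$ and $(v'_i)$ in $\mathcal T(\xi)$, and exchange the subtrees that witness their membership. By Observation 4.1 we get two multilinear monomials whose degrees sum to $2t$. By (E1), both have degree $t$ and cost at most $\ell$. Both meet every layer, since the patterns agree. Using Lemma 8.2, we obtain the following.

1. If layer $i$ is split, then $v_i=v'_i$.
2. If one of the layers $i$ and $i+1$ is in and the other is out, then $v_iv'_{i+1}\in H$.
3. If one of the layers $1$ and $\Lambda$ is in and the other is out, then $v_0=v'_0$. This holds because the exchanged subtrees have equally many leaves.
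4. The two types have the same toll on the in-layers, and hence also on the out-layers. Otherwise one of the new routes would have toll greater than $\tau$.

Let $K_\xi$ be the set of coordinates in $\{0,\dots,\Lambda\}$ on which $\mathcal T(\xi)$ takes fewer than $a$ values. Arrange the coordinates in a cycle. Properties 1–3 and the absence of $K_{a,a}$ imply:
$$\text{in each component of the cycle minus }K_\xi,\text{ all layers are in or all are out.}\tag{2}$$

Call a state *central* if at least $B$ middle layers are in and at least $B$ are out. Call $(\xi,\xi')$ a *transition* if $\xi$ is central, the node of $\xi'$ is an input of the node of $\xi$, and $|K_\xi\cup K_{\xi'}|\ge3$.

**Lemma 8.3.** *Every type lies in $\mathcal T(\xi)\cap\mathcal T(\xi')$ for some transition $(\xi,\xi')$.*

*Proof.* Take a parse tree for this type that contains only frequent pairs. Descend from the root, always choosing a child with the most middle in-layers. Their number starts at $12B$ and at most halves in each step. Let $u_1$ be the first node where it is at most $6B$, and let $u_2$ be the first where it is at most $2B$. It exceeds $3B$ at $u_1$ and exceeds $B$ at $u_2$.

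For each node from $u_1$ to $u_2$, choose a state $\xi$ with that node's label and pattern such that $\mathcal T(\xi)$ contains our type. These states are central, so (2) gives $|K_\xi|\ge2$.

Suppose no two consecutive states form a transition. Then all of them have the same set $K$, of size two. By (2), the cycle minus $K$ has two components, one in and one out. The set of in-layers only shrinks as we descend, so the same component is in at $u_1$ and at $u_2$. The two counts then differ by at most two. But they differ by more than $B$, a contradiction. ∎

**Lemma 8.4.** *For every transition, $\mathcal T(\xi)\cap\mathcal T(\xi')$ has measure $O(a^3/(\Delta^2tn^2))$.*

*Proof.* If $|K_\xi|\ge2h+3$, the measure is at most $(a/N)^{2h+2}=O(n^{-(2h+1)})$. This suffices because $\Delta^2tn^2\le n^{2h+1}$.

Otherwise choose three coordinates in $K_\xi\cup K_{\xi'}$. Delete these, the set $K_\xi$, and $0,1,\Lambda$ from the cycle. At most $2h+8$ coordinates are deleted, leaving at most $2h+8$ intervals of middle layers. By (2), each interval is entirely in or entirely out. At least $h(2h+8)$ in-layers remain, so some interval contains $h$ consecutive in-layers. Likewise, some interval contains $h$ consecutive out-layers.

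Sample all coordinates except these $2h$ layers. The three chosen coordinates take permitted values with probability $O(a^3/(tn^2))$. Property 4 now prescribes the total toll of each of the two runs of $h$ layers. The layers of a run use distinct powers of $b$, so all $2h$ digits are prescribed. They take those values with probability at most $(2/b)^{2h}=4^h/\Delta^2$. ∎

*Proof of Theorem 8.1.* There are $O(|D|\log^2n)$ transitions. Lemmas 8.3 and 8.4 give
$$\frac{3^{-\Lambda}}{\Lambda\Delta}\ \le\ O\!\left(\frac{|D|\log^5n}{\Delta^2tn^2}\right).$$
The theorem follows from $\Delta=\Theta(\ell)$. ∎

## 9 Conclusion

For $k\le m^{1-\varepsilon}$, repairing a monotone circuit costs a factor $\Theta(k)$ in the worst case. In the range of Theorem 8.1 with $t\le\ell$, the smallest known monotone encoding of Graph Inspection is optimal up to logarithmic factors.

Two ways around these bounds remain open. An implementation can generate gates as it evaluates them, so the size of a circuit need not bound its memory use. A transformation could also give up (R2) and introduce false multilinear monomials that have no tree certificate, relying on them to cancel. Our exchange argument does not apply to such circuits, and we do not know whether they can always avoid the factor $k$.

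## A Deferred Proofs

### A.1 Proofs on Parse Trees

*Proof of Lemma 4.2.* We first show that, for $b\in\{1,q\}$ and integers $0\le e\le b$,
$$(1-2^{-e})^{1/\theta}\ \ge\ (1-2^{-b})^{1/\theta}\cdot\frac eb.\tag{3}$$
Equality holds for $e\in\{0,b\}$, so let $b=q$. If $1\le e\le\sqrt q$, the left side is at least $2^{-1/\theta}=q^{-1/2}\ge e/q$. If $\sqrt q<e<q$, Bernoulli's inequality bounds it below by $1-\tfrac12(\log q)2^{-\sqrt q}$. For $q\ge256$ this is at least $1-1/q\ge e/q$.

We now use induction on $k$. For $k=0$ we have $\rho\in\{0,1\}$, and the claim is trivial. For $k\geq1$, reveal $R\cap B_k$. Let $A'$ consist of the transversals $y$ of $B_1,\dots,B_{k-1}$ that have an extension in $A$ whose cut agrees with $R$ on the last element. Give $y$ the cut inherited from one such extension. Let $\rho'$ be the fraction of transversals in $A'$. By induction, it suffices to prove
$$\mathbb E[(\rho')^\theta]\ge(1-2^{-|B_k|})\rho^\theta.$$

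If $y$ has $e(y)$ extensions in $A$, their last elements are distinct, so $\Pr[y\in A']=1-2^{-e(y)}$. The reverse Minkowski inequality states that $Y\mapsto\mathbb E[Y^\theta]^{1/\theta}$ is superadditive on nonnegative random variables when $0<\theta\le1$. Applying it to the indicators of $y\in A'$, and then using (3), gives
$$\mathbb E[(\rho')^\theta]^{1/\theta}\ \ge\ \operatorname*{avg}_y\,(1-2^{-e(y)})^{1/\theta}\ \ge\ (1-2^{-|B_k|})^{1/\theta}\operatorname*{avg}_y\frac{e(y)}{|B_k|}.$$
The last average equals $\rho$. ∎

*Proof of Lemma 4.3.* Call a node *heavy* if it has at least $L$ marked leaves below it. The heavy nodes form a subtree containing the root. Let $\lambda$ be its number of leaves. The full subtree at each of these is a piece with between $L$ and $2L$ marked leaves.

The heavy nodes with exactly one heavy child form at most $2\lambda-1$ downward paths. Each such node *carries* the marked leaves below its other child, if it has one, and these number fewer than $L$. Cut each path greedily into runs that carry between $L$ and $2L$ marked leaves, leaving a remainder that carries fewer than $L$. A run, together with the non-heavy subtrees hanging from it, is a piece.

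If there are $\lambda'$ runs, we have found $\lambda+\lambda'$ disjoint pieces, and
$$r\le2L\lambda+2L\lambda'+L(2\lambda-1)\le4L(\lambda+\lambda').\qquad∎$$

### A.2 Proofs on the Constructions

*Proof of Lemma 5.1.* Put each symbol in each $\Gamma_i(c)$ independently with probability $q^{-1/p}$. For fixed $b_1,\dots,b_p$, the number of suitable connectors is binomial with mean $rq$. By Chernoff's bound, (G1) fails with probability at most $q^pe^{-q/8}$. Property (G2) fails with probability at most
$$p\,(Nq)^Lq^{-L^2/p}\le p\,q^{\kappa L-(\kappa+2)L}=p\,q^{-2L}.$$
Both bounds tend to zero as $q$ grows. ∎

*Proof of Lemma 8.2.* We have $\Lambda\Delta\le\ell/(4\Lambda)$, and so for large $\ell$,
$$W\ge\frac{\ell}{2\Lambda}>\Lambda\Delta+\Lambda.$$
Thus all weights lie in $[W,2W]$, which makes them metric. It also follows that $\ell<(\Lambda+2)W$.

A closed walk from $s$ that meets every layer has at least $\Lambda+1$ edges. If its weight is at most $\ell$, it has exactly $\Lambda+1$ edges and none of weight $2W$. It therefore visits one vertex in each layer and follows a route, in one direction or the other. A route of toll $\tau'$ gives a closed walk of weight $(\Lambda+1)W+W_0+\tau'=\ell+\tau'-\tau$. Since each color belongs to only one vertex, the claims follow. ∎
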